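\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\def\Lin{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Representative parliaments on trees\\ and peak-pit domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
We extend the Representative Voter Theorem from one seat to any number of seats. Suppose that the strict preferences of $n$ voters are single-crossing on a tree or, more generally, peak-pit: every triple of alternatives satisfies a never-top or a never-bottom condition. We prove that for every $k$ there is a parliament of $k$ linear orders such that, whenever more than $\ell n/(k+1)$ voters rank one set of alternatives above another, at least $\ell$ members do so too. For each $k\ge2$ this fails on some Condorcet domains. We then show that, for $k\ge 2$ seats and $n>2(k+1)$ voters, a domain admits a Droop-proportional division of the seats among every set of parties which is strategy-proof, in the sense of stochastic dominance, if and only if it is peak-pit. Finally, for peak-pit profiles we find in polynomial time both the parliament and a committee in the lexicographic core.
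\end{quote}
\end{abstract}

\section{Introduction}

A society that decides by majority need not behave like any single person, since its decisions may be cyclic. The theory of restricted domains, which goes back to \citet{Black}, asks when this difficulty disappears. The answer of \citet{Sen} is that in every triple of alternatives there should be one that is never ranked top, or never middle, or never bottom. Domains of this kind are called Condorcet domains. If preferences are single-crossing and the number of voters is odd, then the majority relation is even the preference order of one of the voters \citep{Roth}. This Representative Voter Theorem remains true when the line of voters is replaced with a tree \citep{Demange,CPS}.

These results tell us when a society can be represented by a parliament with one seat. A parliament with $k$ seats is expected to do more. It should speak for minorities as well, and divide on each question as the society would have divided \citep{CC}. The standard measure of a group's entitlement is the Droop quota: more than $\ell n/(k+1)$ out of $n$ voters deserve $\ell$ seats. For $k=1$ this is majority rule. It is therefore natural to ask which domains do for proportional representation what Condorcet domains do for majority voting, that is, make it consistent across questions and immune to manipulation.

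In this paper we show that two of Sen's three conditions survive the passage to several seats and the third does not. A domain is {\em peak-pit} if every triple satisfies a never-top or a never-bottom condition \citep{DKK}. This class contains the single-peaked and single-dipped domains, the domains that are single-crossing on a line or a tree, and the alternating scheme of \citet{Fishburn}. Our Representative Parliament Theorem (Theorem~\ref{RPT}) says that for every peak-pit profile and every $k$ there are $k$ linear orders that respect the Droop quota on all questions of the form ``is everything in $X$ better than everything in $Y$?'' These include all pairwise votes, all plurality votes on subsets of alternatives, and all solid coalitions. On a tree the orders can be taken from the voters themselves. Under never-middle conditions, in contrast, for each $k\ge2$ it may happen that every parliament gives no support to some opinion held by almost half of the society (Theorem~\ref{kneser}).

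We then turn to elections in which the alternatives are parties, and a party may win several seats. On a peak-pit domain the parliament yields a rule which is Droop-proportional, is strategy-proof in the sense of stochastic dominance, needs only the voters' first choices, and never takes a seat from a party because another party has withdrawn (Theorem~\ref{rule}). For $k\ge2$ and $n>2(k+1)$ the first two of these properties, required for every set of competing parties, can be met on {\em no other domain} (Theorem~\ref{char}). Peak-pit domains are known mostly from the search for large Condorcet domains, and among maximal Condorcet domains they are exactly the connected ones \citep{Li}. Theorem~\ref{char} characterizes them by what voting can achieve on them.

The last part of the paper deals with algorithms. For a peak-pit profile we construct the parliament in polynomial time, and obtain from it a committee of $k$ distinct alternatives that lies in the core for lexicographic preferences over committees.

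The closest work to ours is that of \citet{Halpern}, who study the proportional compression of $n$ rankings into $k$. Their requirements include a pairwise one, with the larger quota $n/k$, and a positional one, which we do not consider. They obtain positive results for single-peaked and for single-crossing profiles. On the same two domains \citet{Aziz} construct locally stable committees from quantiles of the electorate, and \citet{PS} prove that the core is nonempty on a class of profiles containing both; we extend their existence theorem for strict preferences to all peak-pit profiles. Strategy-proofness of quantiles on a line goes back to \citet{Moulin}, and strategy-proof lotteries for preferences single-peaked on a tree were described by \citet{PRS}. For unrestricted approval ballots, proportionality and strategy-proofness are incompatible \citep{Peters}. A general peak-pit domain has no left and right, so quantiles are not available to us. We combine instead the median structure of Condorcet domains \citep{PuppeSlinko} with the network flow argument used by \citet{Fiorini} to prove the theorem of \citet{Falmagne} on random utility.

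\section{Preliminaries}

Let $A$ be a set of $m\ge3$ alternatives, $V=\{1,\ldots,n\}$ a set of voters, and $\Lin(A)$ the set of strict linear orders on $A$. We write orders as words, best alternative first. A {\em domain} is a nonempty set $D\subseteq\Lin(A)$, a {\em profile} is a list $P=(P_1,\ldots,P_n)$ of linear orders, and a {\em menu} is a nonempty subset of $A$. By $D_{ab}$ we denote the set of orders in $D$ that rank $a$ above $b$, and by $V_{ab}$ the set of voters who do so. For disjoint nonempty $X,Y\subseteq A$ we put
\[
D_{XY}=\bigcap_{x\in X,\,y\in Y}D_{xy},\qquad V_{XY}=\bigcap_{x\in X,\,y\in Y}V_{xy}.
\]
Deleting an edge of a tree leaves two components, whose vertex sets we call {\em branches}. A profile is {\em single-crossing} with respect to a tree $T$ on $V$ if each $V_{ab}$ is a branch, or is empty, or equals $V$. The tree is {\em minimal} if every branch is one of the sets $V_{ab}$.

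\begin{definition}
A domain satisfies a {\em never-top} (never-middle, never-bottom) condition on a triple of alternatives if some member of the triple is not ranked first (second, last) within the triple by any order of the domain. A domain is {\em peak-pit} if it satisfies a never-top or a never-bottom condition on every triple. A profile is peak-pit if the set of its orders is.
\end{definition}

The following facts about three alternatives are well known.

\begin{lemma}
\label{triple}
Let $D$ be a domain.
\begin{itemize}
\item[(a)] If $D$ is peak-pit and $a,b,c$ are distinct, then one of the sets $D_{ac}\cap D_{bc}$, $D_{ac}\cap D_{cb}$, $D_{ca}\cap D_{bc}$, $D_{ca}\cap D_{cb}$ is empty.
\item[(b)] If $D$ is not peak-pit, then its restriction to some triple contains a {\em cycle} $\{abc,bca,cab\}$ or a {\em square} $\{abc,acb,bca,cba\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If all four sets were nonempty, then $c$ would occur both last and first in the triple, and both $acb$ and $bca$ would occur. So every alternative would occur first and last.

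(b) Take a triple in which every alternative occurs first and last. Represent each order on it by an arc from its first to its last alternative. Every vertex has an incoming and an outgoing arc, so there is a directed circuit. A directed triangle is a cycle. If there is none, there are arcs in both directions between two vertices $a$ and $b$, and we may assume that an arc enters $c$ from $a$. An arc from $c$ to $b$ would complete a triangle, so there is an arc from $c$ to $a$. These four arcs form a square.
\end{proof}

A profile that is single-crossing on a tree is peak-pit. Indeed, a square would give two edges that cut the tree into four nonempty parts. A cycle would make the subtrees $V_{ab},V_{bc},V_{ca}$ intersect pairwise, and then by the Helly property of subtrees some voter would have cyclic preferences.

Throughout, $k\ge1$ is the number of seats and $q=n/(k+1)$ is the {\em quota}. We describe entitlements to seats by constant-sum superadditive games.

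\begin{definition}
A {\em $k$-seat game} is a function $v$ from subsets of $V$ to nonnegative integers such that $v(S)+v(V\setminus S)=k$ for all $S$, and $v(S\cup S')\ge v(S)+v(S')$ for all disjoint $S,S'$.
\end{definition}

Such a function is monotone, with $v(\emptyset)=0$ and $v(V)=k$. If $V$ is the disjoint union of $S_0,S_1,\ldots,S_d$, then
\begin{equation}
\label{super}
k-\sum_{j=1}^d v(S_j)\ \ge\ v(S_0)\ \ge\ 0.
\end{equation}

\begin{example}[The Droop game]
Put $\delta(\emptyset)=0$, $\delta(V)=k$, and for all other $S$
\[
\delta(S)=\lfloor |S|/q\rfloor\ \text{ if } 1\in S,\qquad \delta(S)=\lceil |S|/q\rceil-1\ \text{ if } 1\notin S.
\]
This is the D'Hondt division of $k$ seats between $S$ and $V\setminus S$, with voter 1 breaking ties. We have $\delta(S)+\delta(V\setminus S)=k$, and for every integer $\ell$
\begin{equation}
\label{droop}
|S|>\ell q\ \Longrightarrow\ \delta(S)\ge\ell.
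\end{equation}
Of two disjoint nonempty sets $S,S'$ one omits voter 1, so $\delta(S)+\delta(S')<|S\cup S'|/q$. By \eqref{droop}, $\delta$ is a $k$-seat game. If $\gcd(n,k+1)=1$, ties never occur, and for nonempty $S$ the number $\delta(S)$ is the largest $\ell$ with $|S|>\ell q$. For $k=1$ this is the familiar assumption that $n$ is odd.
\end{example}

\section{Representative parliaments}

\subsection{Representative parliaments on a tree}

\begin{definition}
A {\em parliament} is a list $Q=(Q_1,\ldots,Q_k)$ of linear orders on $A$, not necessarily distinct, called its members. It is {\em representative} for a profile $P$ if, for all disjoint nonempty $X,Y\subseteq A$ and every integer $\ell$ with $|V_{XY}|>\ell q$, at least $\ell$ members rank all of $X$ above all of $Y$.
\end{definition}

When $X$ and $Y$ are singletons, this concerns pairwise votes. When $X=\{c\}$ and $Y=B\setminus\{c\}$, it concerns the plurality vote on the menu $B$, and when $Y=A\setminus X$, the voters who solidly support $X$. For $k=1$ and $n$ odd, a parliament is representative exactly when its only member coincides with the majority relation.

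On a tree there is an explicit formula for the seats. We allow several voters, or none, at a vertex, since this will be needed later.

\begin{lemma}
\label{seats}
Let every voter be placed at a vertex of a tree $T$. For a set $Z$ of vertices let $\delta[Z]$ be the value of $\delta$ on the set of voters placed in $Z$. Give the vertex $u$
\[
s(u)=k-\sum_{C}\delta[C]
\]
seats, where $C$ runs over the components of $T-u$. Then for every nonempty connected set $Z$ of vertices
\begin{equation}
\label{conn}
\sum_{u\in Z}s(u)=k-\sum_{C}\delta[C]\ \ge\ \delta[Z],
\end{equation}
where now $C$ runs over the components of $T-Z$. In particular, the numbers $s(u)$ are nonnegative and add up to $k$.
\end{lemma}

\begin{proof}
Add the formulas for $s(u)$ over $u\in Z$. Each of the $|Z|-1$ edges inside $Z$ contributes two complementary branches, whose values add up to $k$. Each edge leaving $Z$ contributes one component of $T-Z$. This gives the equality, and the inequality is \eqref{super}.
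\end{proof}

\begin{theorem}
\label{tree}
Let $P$ be single-crossing with respect to a tree $T$. Then the parliament consisting of $s(i)$ copies of $P_i$ for each voter $i$ is representative. If $T$ is minimal and $\gcd(n,k+1)=1$, it is, up to the numbering of members, the only representative parliament composed of voters' orders.
\end{theorem}

\begin{proof}
Each nonempty set $V_{XY}$ is an intersection of subtrees, hence connected, and \eqref{conn} and \eqref{droop} apply. Under the additional assumptions, a representative parliament of voters' orders must give each branch $C$ at least $\delta(C)$ seats. The same holds for the complementary branch, so $C$ gets exactly $\delta(C)$ seats. This leaves $s(i)$ seats for voter $i$.
\end{proof}

\begin{example}
The orders $abcd$, $dacb$, $cbad$ and $acbd$ are single-crossing on a star with centre $acbd$ \citep{CPS}. Let them be held by $3$, $4$, $3$ and $1$ voters, respectively. For $k=1$ the seat goes to the centre, which is the representative voter. For $k=2$ the quota is $11/3$, and the seats go to $dacb$ and the centre. For $k=3$ the quota is $11/4$, and each leaf gets a seat.
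\end{example}

\subsection{All peak-pit profiles have representative parliaments}

Let us call a domain a {\em complete peak-pit domain} if it is obtained by choosing one never-top or never-bottom condition for each triple and taking all linear orders that satisfy the chosen conditions. Every peak-pit domain is contained in a complete one.

\begin{theorem}[Representative Parliament Theorem]
\label{RPT}
Let $P$ be a profile of orders from a complete peak-pit domain $D^*$, and let $v$ be a $k$-seat game. Then there is a parliament of $k$ orders from $D^*$ such that
\begin{itemize}
\item[(a)] for all distinct $a,b$, exactly $v(V_{ab})$ members rank $a$ above $b$;
\item[(b)] for all disjoint nonempty $X,Y$, at least $v(V_{XY})$ members rank all of $X$ above all of $Y$.
\end{itemize}
In particular, taking $v=\delta$, every peak-pit profile has a representative parliament of every size.
\end{theorem}

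We first construct a parliament in which an order may hold a negative number of seats, and then remove the negative numbers by cutting the orders and reassembling them. A domain is {\em closed} if the majority relation of any three of its orders is a linear order belonging to the domain. Parts (a) and (b) of the next lemma are standard; see \citet{PuppeSlinko}.

\begin{lemma}
\label{closed}
\begin{itemize}
\item[(a)] Every complete peak-pit domain is closed.
\item[(b)] If $D$ is closed, then any family of nonempty, pairwise intersecting sets of the form $D_{ab}$ has a common element.
\item[(c)] Let $D$ be closed, $P\in D^n$, and let $v$ be a $k$-seat game. Then there is a function $\lambda\colon D\to\mathbb{Z}$ such that, with $\lambda(H)=\sum_{R\in H}\lambda(R)$, we have $\lambda(D)=k$ and $\lambda(D_{ab})=v(V_{ab})$ for all distinct $a,b$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The majority relation of three orders is intransitive only if they form a cycle on some triple, which is impossible in a peak-pit domain. Any two comparisons made by the majority are both made by one of the three orders. A violation of a never-top or never-bottom condition consists of two comparisons, so the majority satisfies all the chosen conditions.

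(b) We use induction on the number of sets. Given $H_1,\ldots,H_r$ with $r\ge3$, choose for $j=1,2,3$ an order lying in all of them except possibly $H_j$. The majority of these three orders lies in all the sets.

(c) For $H\subseteq D$ put $V(H)=\{i\mid P_i\in H\}$, so that $V(D_{ab})=V_{ab}$. Fix $R_0\in D$. Let $H_1,\ldots,H_r$ be the distinct nonempty sets of the form $D_{ab}$ that do not contain $R_0$, numbered so that $H_s\subseteq H_t$ implies $s\le t$. Choose $G_s\in H_s$ that agrees with $R_0$ on as many pairs as possible. For any $R\in H_s$ the majority of $R_0,G_s,R$ lies in $H_s$ and agrees with $R_0$ wherever $G_s$ or $R$ does. By the choice of $G_s$, it follows that $G_s$ agrees with $R_0$ wherever $R$ does. Hence $G_s\in H_t$ implies $H_s\subseteq H_t$, and so $s\le t$.

The orders $R_0,G_1,\ldots,G_r$ are therefore distinct, and we may define successively
\[
\lambda(G_t)=v(V(H_t))-\sum_{s<t,\ G_s\in H_t}\lambda(G_s).
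\]
Put $\lambda(R_0)=k-\sum_t\lambda(G_t)$ and let $\lambda$ vanish elsewhere. Then $\lambda(D)=k$, and the required equality holds for every $D_{ab}$ not containing $R_0$, including the empty ones. For the remaining sets it follows by taking complements, since $v$ is constant-sum.
\end{proof}

For $U\subseteq A$ and $c\notin U$, let $E(U,c)$ be the set of orders in $D$ in which the alternatives ranked above $c$ are exactly those of $U$. It is the intersection of the sets $D_{ac}$ with $a\in U$ and the sets $D_{cb}$ with $b\notin U\cup\{c\}$. The next lemma says that $E(U,c)$ and $D_{XY}$ behave like connected sets in a tree.

\begin{lemma}
\label{disjoint}
Let $D$ be a closed peak-pit domain and let $E$ be a nonempty set of the form $E(U,c)$ or $D_{XY}$. Let $\mathcal K$ be the family of complements in $D$ of the sets $D_{ab}$ whose intersection defines $E$. Then $D\setminus E$ is the disjoint union of the distinct inclusion-maximal members of $\mathcal K$.
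\end{lemma}

\begin{proof}
Only disjointness needs proof. Suppose that $K,K'\in\mathcal K$ are defined by two pairs with a common alternative. By Lemma~\ref{triple}(a), one of the sets $K\cap K'$, $K\setminus K'$, $K'\setminus K$ and $D\setminus(K\cup K')$ is empty. The last of them contains $E$, so $K$ and $K'$ are nested or disjoint. This settles the case of $E(U,c)$, where all the pairs contain $c$.

Let $E=D_{XY}$, and suppose that two distinct maximal members $K=D_{yx}$ and $K'=D_{y'x'}$ intersect. Then $x\ne x'$ and $y\ne y'$. Choose $R_1\in K\setminus K'$, $R_2\in K'\setminus K$ and $R_3\in K\cap K'$. Their majority $R$ lies in $K\cap K'$. By symmetry we may assume that $R$ ranks $y$ above $y'$, so that $R$ belongs to $L=D_{yx'}\in\mathcal K$. The set $L$ meets both $K$ and $K'$, and its pair shares an alternative with each of theirs. By the first paragraph and maximality, $L\subseteq K\cap K'$. Then neither $R_1$ nor $R_2$ lies in $L$, so $R\notin L$, a contradiction.
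\end{proof}

\begin{proof}[Proof of Theorem~\ref{RPT}]
Let $D\subseteq D^*$ be any closed domain containing the voters' orders. We may take $D=D^*$; a smaller choice will be convenient in Section~\ref{alg}. Take $\lambda$ from Lemma~\ref{closed}(c).

Consider the directed graph whose vertices are the subsets of $A$, with an arc $(U,c)$ from $U$ to $U\cup\{c\}$ whenever $c\notin U$. Listing the initial segments of an order identifies $\Lin(A)$ with the set of paths from $\emptyset$ to $A$. Put
\[
\varphi(U,c)=\lambda(E(U,c)).
\]
Thus $\varphi$ is the sum of the unit flows along the paths $R\in D$, taken with coefficients $\lambda(R)$. It is therefore an integer flow of value $k$ from $\emptyset$ to $A$.

This flow is nonnegative. If $E(U,c)$ is empty, then $\varphi(U,c)=0$. Otherwise, by Lemma~\ref{disjoint}, its complement is a disjoint union of sets $D_{a_1b_1},\ldots,D_{a_db_d}$. The coalitions $V_{a_jb_j}$ are then disjoint too, and \eqref{super} gives
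\begin{equation}
\label{flow}
\varphi(U,c)=k-\sum_{j=1}^d v(V_{a_jb_j})\ge0.
\end{equation}
A nonnegative integer flow of value $k$ in an acyclic graph is a sum of $k$ paths. Let $Q_1,\ldots,Q_k$ be the corresponding linear orders.

Suppose that $Q_j$ violates one of the conditions defining $D^*$, by ranking $c$ first, or last, in some triple. Let $U$ be the set of alternatives above $c$ in $Q_j$. Since $\varphi(U,c)>0$, some order in $D$ has the same set above $c$, and it violates the same condition. This is impossible, so $Q_j\in D^*$.

The number of members who rank $a$ above $b$ is
\[
\sum_{U:\ a\in U,\ b\notin U}\varphi(U,b)=\lambda(D_{ab})=v(V_{ab}),
\]
which proves (a). In (b) we may assume that $V_{XY}\neq\emptyset$, so that $D^*_{XY}\ne\emptyset$. By Lemma~\ref{disjoint} applied to $D^*$, the complement of $D^*_{XY}$ is a disjoint union of sets $D^*_{y_jx_j}$. By (a), the number of members in $D^*_{XY}$ is $k-\sum_jv(V_{y_jx_j})$, and by \eqref{super} this is at least $v(V_{XY})$.
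\end{proof}

The parliament in Theorem~\ref{RPT} satisfies Arrow's independence condition: its vote on a pair depends only on the voters' opinions about that pair. For $m\ge6$ the theorem accounts for all ways of achieving this that respect unanimity. The argument adapts those of \citet{BS} and \citet{McLennan} for random social orderings on the unrestricted domain.

\begin{proposition}
Let $m\ge6$. Suppose that a parliament of size $k$ is assigned to every peak-pit profile of $n$ voters, so that the number of members ranking $a$ above $b$ is a function $v_{ab}$ of $V_{ab}$ with $v_{ab}(V)=k$. Then all the functions $v_{ab}$ are equal to one and the same $k$-seat game.
\end{proposition}

\begin{proof}
In the profiles below, the unmentioned alternatives come last in a fixed order. Let the voters of $S$ hold $abc$ and the others $bca$. All members rank $b$ above $c$, so $v_{ac}(S)\ge v_{ab}(S)$, and by symmetry equality holds. Thus $v_{ab}$ does not depend on $b$. Since $v_{ab}(S)=k-v_{ba}(V\setminus S)$, it does not depend on $a$ either, and the common function $v$ is constant-sum.

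Now let $V$ be the disjoint union of $S_1,S_2,S_3$, and let these groups hold
\[
b_2b_3a_1b_1a_2a_3,\qquad b_1b_3a_2b_2a_1a_3,\qquad b_1b_2a_3b_3a_1a_2,
\]
respectively. The majority of these three orders is the linear order $b_1b_2b_3a_1a_2a_3$, so they contain no cycle. Three orders contain no square, so the profile is peak-pit. All voters, and hence all members, rank $b_i$ above $a_j$ for $i\ne j$. By transitivity, a member can rank $a_i$ above $b_i$ for at most one $i$. Hence $v(S_1)+v(S_2)\le k-v(S_3)=v(S_1\cup S_2)$.
\end{proof}

\subsection{Never-middle conditions are not enough}

For one seat the three never conditions are equally good. For two or more they are not. We use the theorem of \citet{Lovasz}: if $n\ge2r$ and the $r$-element subsets of an $n$-element set are coloured with at most $n-2r+1$ colours, then two disjoint subsets receive the same colour.

\begin{theorem}
\label{kneser}
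Let $k,r\ge2$ and $n=2r+k-1$. There is a profile of $n$ voters, satisfying a never-middle condition on every triple, with the following property. For every parliament of size $k$ there is a menu in which some alternative is the first choice of at least $r$ voters and of no member. In particular, no parliament of size $k$ is representative.
\end{theorem}

\begin{proof}
The alternatives are the $r$-element subsets $H_1,\ldots,H_m$ of $V$. Voter $i$ ranks first the subsets containing $i$, in increasing order of index, and then the others, in decreasing order of index. In any triple, the alternative with the smallest index is first or last for every voter.

Let $B_H$ be the menu consisting of $H$ and all alternatives disjoint from $H$. The $r$ voters in $H$ choose $H$ from $B_H$. Suppose that for every $H$ some member does so too, and colour $H$ with the number of such a member. If $H$ and $H'$ are disjoint, then the member chosen for $H$ prefers $H$ to $H'$, and the member chosen for $H'$ prefers $H'$ to $H$. So disjoint sets receive different colours. As $k=n-2r+1$, this contradicts the theorem of Lov\'asz. Finally, $r>q$ because $r(k+1)-n=(r-1)(k-1)>0$.
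\end{proof}

For fixed $k$, the share $r/n$ of the unrepresented group tends to $1/2$ as $r$ grows.

\section{Strategy-proof proportional representation}

\subsection{A rule for every menu}

We now think of the alternatives as parties, and of a menu as the set of parties that contest an election. A {\em seat rule} on a domain $D$ assigns to each profile $P\in D^n$ and each menu $B$ nonnegative integers $f_c(P,B)$, $c\in B$, with sum $k$. For $Z\subseteq B$ we write $f_Z=\sum_{c\in Z}f_c$.

\begin{definition}
A seat rule $f$ on $D$ is
\begin{itemize}
\item {\em proportional} if $f_c(P,B)\ge\ell$ for every integer $\ell$ such that $c$ is the first choice in $B$ of more than $\ell q$ voters;
\item {\em strategy-proof} if $f_Z(P,B)\ge f_Z(P',B)$ whenever $P,P'\in D^n$ differ only in the order of voter $i$, and $Z$ is an initial segment of the restriction of $P_i$ to $B$;
\item {\em spoiler-free} if $f_c(P,B')\ge f_c(P,B)$ whenever $c\in B'\subseteq B$;
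\item {\em tops-only} if, for each $B$, the seats depend only on the voters' first choices in $B$.
\end{itemize}
\end{definition}

Strategy-proofness is meant in the stochastic dominance sense of \citet{Gibbard}: whatever utilities represent a voter's order, no misreport raises the total utility of the seats. The notion of a spoiler is that of \citet{Boratyn}.

Each menu turns out to carry a tree of its own. The proof uses the leaf-removal argument of \citet{Trick}.

\begin{lemma}
\label{menutree}
Let $D$ be a peak-pit domain, $B$ a menu, and $B^*$ the set of first choices in $B$ of the orders in $D$. There is a tree $T_B$ on $B^*$ in which every initial segment of every order of $D$, restricted to $B^*$, is connected. If $ab$ is an edge of $T_B$, then an order of $D$ ranks $a$ above $b$ if and only if its first choice in $B$ lies on the same side of this edge as $a$.
\end{lemma}

\begin{proof}
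We construct a tree with connected initial segments on every nonempty $X\subseteq B^*$, by induction on $|X|$. Let $|X|\ge2$. Each element of $X$ is first in $X$ for some order, so every triple in $X$ satisfies a never-bottom condition. Let $z$ be last in $X$ for some order. Take an order in which $z$ is first in $X$, and let $y$ be second in it. For any other $x\in X$, both $z$ and $x$ occur last in $\{x,y,z\}$, so $y$ never does. Hence every order that ranks $z$ above $y$ has $z$ first and $y$ second in $X$. An initial segment that contains $z$ thus either equals $\{z\}$ or contains $y$. It suffices to take the tree on $X\setminus\{z\}$ and attach $z$ to $y$.

If the first choice of an order lies on the side of $a$, then its initial segment ending with $b$ is connected and so contains $a$. The same argument applies to the other side.
\end{proof}

Let $D$ be a peak-pit domain, and fix a complete peak-pit domain $D^*\supseteq D$. For $P\in D^n$ take a parliament given by Theorem~\ref{RPT} with $v=\delta$, and let $\sigma_c(P,B)$ be the number of its members whose first choice in $B$ is $c$.

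\begin{theorem}
\label{rule}
For every peak-pit domain $D$ and all $n,k$, the rule $\sigma$ does not depend on which such parliament is taken, and it has the following properties.
\begin{itemize}
\item[(a)] It is proportional, strategy-proof, spoiler-free and tops-only.
\item[(b)] No nonempty group of voters can, by reporting other orders from $D$, ensure that each voter in the group prefers some party that now holds a seat to all parties that held seats before.
\item[(c)] If $\gcd(n,k+1)=1$, it is the only proportional spoiler-free seat rule on $D$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{menutree} to $D^*$ and a menu $B$, and place every voter at her first choice in $T_B$. By that lemma and Theorem~\ref{RPT}(a), each branch $C$ of $T_B$ contains the first choices of exactly $\delta[C]$ members. Hence $\sigma_c(P,B)$ is the number $s(c)$ of Lemma~\ref{seats} for $c\in B^*$, and is zero for $c\notin B^*$.

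(a) This formula shows that $\sigma$ is well defined and tops-only, and by \eqref{conn} it is proportional. It is spoiler-free because a member who chooses $c$ from $B$ also chooses it from any smaller menu containing it. Let $Z$ be a nonempty initial segment of voter $i$ in $B$. The set $Z\cap B^*$ is connected, so $\sigma_Z=k-\sum_C\delta[C]$, the sum being over the components of its complement in $T_B$. When voter $i$ is truthful she is in none of these components. A misreport can only add her to one of them, which does not increase $\sigma_Z$.

(b) Give voter 1 weight $3/2$ and every other voter weight $1$. By its definition and \eqref{droop}, $\delta(S)$ is a nondecreasing function of the weight of $S$. Let $W$ be the set of parties holding seats under truthful voting. Divide $B^*$ into {\em regions}, namely the single vertices of $W$ and the components of $T_B-W$. Call a branch {\em regional} if it is a union of regions. If $Z$ is a region, all components of $T_B-Z$ are regional branches.

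Suppose that a group $G$ succeeds. For $i\in G$, the parties of $B^*$ that she prefers to all of $W$ form a connected set that avoids $W$ and contains her true first choice. So the region of her true first choice has no seats before the deviation and some after it. By \eqref{conn}, the weight placed in some regional branch changes. Passing to the complement if necessary, we find a regional branch that loses weight. Let $C$ be an inclusion-minimal one, and let $Z\subseteq C$ be the region containing an end of the edge that defines $C$. The components of $T_B-Z$ are the complement of $C$, which gains weight, and regional branches properly contained in $C$, which do not lose weight. Hence $Z$ loses weight, so it contains the true first choice of a voter in $G$. But by \eqref{conn} the number of seats in $Z$ does not increase, a contradiction.

(c) Let $f$ be proportional and spoiler-free. Since $\gcd(n,k+1)=1$, a party that is the first choice of the voters in $S$ gets at least $\delta(S)$ seats. Both rules distribute $k$ seats, so it is enough to show that $f_c(P,B)\le\sigma_c(P,B)$ for all $c\in B$.

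If $c\in B^*$, let $B'$ consist of $c$ and its neighbours $b_1,\ldots,b_d$ in $T_B$, and let $C_j$ be the component of $T_B-c$ containing $b_j$. By Lemma~\ref{menutree}, the voters placed in $C_j$ choose $b_j$ from $B'$. Hence
\[
f_c(P,B)\le f_c(P,B')\le k-\sum_j\delta[C_j]=\sigma_c(P,B).
\]
If $c\notin B^*$, the sets $D^*_{cb}$ with $b\in B\setminus\{c\}$ have no common element. By Lemma~\ref{closed}(b), $D^*_{ca}\cap D^*_{cb}=\emptyset$ for some $a,b\in B\setminus\{c\}$, possibly equal. In the menu $\{a,b,c\}$ every voter chooses $a$ or $b$, and since $\delta$ is constant-sum these parties take all $k$ seats. So $f_c(P,B)\le f_c(P,\{a,b,c\})=0$.
\end{proof}

\subsection{Only peak-pit domains admit such rules}

In the following theorem we make no assumption of richness on the domain, and none of anonymity or neutrality on the rule.

\begin{theorem}
\label{char}
Let $k\ge2$ and $n>2(k+1)$. For any domain $D\subseteq\Lin(A)$ the following are equivalent:
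\begin{itemize}
\item[(i)] $D$ is peak-pit;
\item[(ii)] there is a proportional and strategy-proof seat rule on $D$;
\item[(iii)] there is a proportional, spoiler-free and tops-only seat rule on $D$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{rule}, (i) implies (ii) and (iii). Suppose that $D$ is not peak-pit. By Lemma~\ref{triple}(b), its restriction to some $B=\{a,b,c\}$ contains a cycle or a square. For each order of this cycle or square we fix one order of $D$ extending it, and we use only these orders. Let $f$ be a proportional rule. Note that $q>2$ and that proportionality has the following consequence.

\begin{quote}
$(*)$ If only two parties receive first-place votes in a menu, and the number of votes for one of them lies strictly between $\ell q$ and $(\ell+1)q$, then that party gets exactly $\ell$ seats and the other gets $k-\ell$.
\end{quote}

Choose an integer $r$ with $q/2<r<q$. Divide the voters into groups $S_a,S_b,S_c$ of sizes $r$, $r$ and $n-2r$. The last number lies strictly between $(k-1)q$ and $kq$. Put $\ell_a=\ell_b=0$ and $\ell_c=k-1$, and let $P$ be a profile in which the voters of $S_x$ have first choice $x$ in $B$. As $\ell_a+\ell_b+\ell_c<k$, we obtain a contradiction whenever we can show that
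\begin{equation}
\label{toofew}
f_x(P,B)\le\ell_x\qquad\text{for all }x\in B.
\end{equation}

Suppose first that $f$ is spoiler-free and tops-only. For each $x\in B$ there are $y\in B$ and a profile $P'$, with the same first choices in $B$ as $P$, in which exactly the voters of $S_x$ prefer $x$ to $y$. For a cycle we take $P'=P$ and $(x,y)=(a,c),(b,a),(c,b)$. For a square we take $(x,y)=(a,b),(b,c),(c,b)$, letting $S_a$ hold $acb$ in the second case and $abc$ in the third. By $(*)$ we get $f_x(P,B)=f_x(P',B)\le f_x(P',\{x,y\})=\ell_x$, which is \eqref{toofew}.

Suppose next that $f$ is strategy-proof. From now on the menu is $B$. A voter who misreports can neither raise the number of seats of her best party nor lower that of her worst.

In the case of a cycle, a given party $x$ is best for one group, worst for another, and in the middle for the third. Let the voters who rank $x$ last switch, one at a time, to the order of the third group. No switch lowers the number of seats of $x$, and by $(*)$ it ends with $\ell_x$ seats. Again \eqref{toofew} holds.

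In the case of a square, a profile is described by the set $S$ of voters who rank $a$ last and the set $M$ of voters who prefer $b$ to $c$. Put $t=\lfloor q\rfloor+1$. Since $q>2$ and $k\ge2$, we have $q<t<t+1<2q$ and $2t<3q\le n$.

A switch between $abc$ and $acb$ cannot raise $f_a$ in either direction, and a switch between $bca$ and $cba$ cannot lower it in either direction. So $f_a$ does not depend on $M$. Taking $M=V$ and using $(*)$, we find that for every $M$
\begin{equation}
\label{oneseat}
f_b+f_c=1\qquad\text{whenever }|S|\in\{t,t+1\}.
\end{equation}
Now fix $M$ and add a voter $i$ to $S$. If $i\in M$, her order changes from $abc$ to $bca$. This does not lower $f_c$, because $c$ is worst in $abc$. It does not lower $f_b$ either, since otherwise a voter with order $bca$ would gain by the reverse change. If $i\notin M$, the same holds with $b$ and $c$ interchanged. In view of \eqref{oneseat}, adding a voter to a set $S$ of size $t$ changes neither $f_b$ nor $f_c$. Any two sets of size $t$ are linked by alternately adding and removing voters, so for fixed $M$ the outcome is the same for all $S$ of size $t$.

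Finally, let $|M|=t$. For $S=M$ proportionality gives $f_b\ge1$. For a set $S$ of size $t$ disjoint from $M$ it gives $f_c\ge1$. The two outcomes are equal, which contradicts \eqref{oneseat}.
\end{proof}

The assumption $k\ge2$ cannot be dropped. For one seat and an odd number of voters, electing the Condorcet winner of the menu satisfies (ii) on every Condorcet domain.

\section{Algorithmic aspects of representation}
\label{alg}

\subsection{A construction algorithm}

The graph in the proof of Theorem~\ref{RPT} has $2^m$ vertices, and the domain may be exponentially large too. Neither has to be written down.

\begin{theorem}
\label{poly}
Given a profile $P$ and a number $k$, we can decide whether $P$ is peak-pit and, if so, construct a representative parliament of size $k$ in $O(nm^3+km^4+k^2m^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
In $O(nm^3)$ operations we list the orders that occur on each triple, test the peak-pit property, and compute all the numbers $\delta(V_{ab})$. Let $D^*$ be a complete peak-pit domain containing the voters' orders. Let $D$ consist of the orders $R$ such that any two comparisons made by $R$ are both made by some voter. Then $D$ contains the voters' orders and, by the argument for Lemma~\ref{closed}(a), it is contained in $D^*$ and is closed. We use this $D$ in the proof of Theorem~\ref{RPT}.

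By construction, $D_{ab}\cap D_{cd}=\emptyset$ if and only if $V_{ab}\cap V_{cd}=\emptyset$, and consequently $D_{ab}\subseteq D_{cd}$ if and only if $V_{ab}\subseteq V_{cd}$. For pairs with a common alternative these relations can be read from our lists. Given $U$ and $c$, we test whether $E(U,c)$ is empty by Lemma~\ref{closed}(b). If it is not, we find the maximal sets of Lemma~\ref{disjoint} and evaluate \eqref{flow}. Thus one value of $\varphi$ costs $O(m^2)$ operations.

We build the members one at a time. Starting from $U=\emptyset$, we repeatedly append an alternative $c$ for which $\varphi(U,c)$ exceeds the number of earlier members using the arc $(U,c)$. Such a $c$ exists by conservation of the remaining flow. There are $km$ steps. Each needs at most $m$ values of $\varphi$, and $O(km)$ operations to inspect the earlier members.
\end{proof}

\subsection{Committees in the core}

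Suppose now that the alternatives are candidates who can hold one seat each, and that $k\le m$. Following \citet{PS}, we say that a voter {\em prefers} a set $W'$ to a set $W\neq W'$ if her best alternative in their symmetric difference belongs to $W'$. A committee $W$ of size $k$ is in the (lexicographic) {\em core} if no nonempty $W'\subseteq A$ is preferred to it by $|W'|n/k$ or more voters.

They prove that the core is nonempty for recursively single-top-crossing profiles. In such a profile, any triple whose three members all occur first within it is single-peaked, so the profile is peak-pit. The next theorem therefore extends their existence result for strict preferences, and it also lowers the quota from $n/k$ to $n/(k+1)$.

\begin{theorem}
\label{core}
For every peak-pit profile and every $k\le m$ we can find in polynomial time a committee $W$ of size $k$ such that each nonempty $W'\subseteq A$ is preferred to $W$ by at most $|W'|n/(k+1)$ voters. In particular, $W$ is in the core.
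\end{theorem}

\begin{proof}
Construct a representative parliament by Theorem~\ref{poly}. Let its members, in turn, pick their best alternative among those not yet picked, and let $W$ be the resulting set. Given $W'$, put $X=W\setminus W'$ and $Y=W'\setminus W$. If $Y$ is empty, nobody prefers $W'$. Otherwise the voters who prefer $W'$ are those whose first choice in the menu $B=X\cup Y$ lies in $Y$.

Let $s_y$ be the number of members who choose $y$ from $B$. A member who picked an element of $X$ prefers it to all of $Y$, so $\sum_{y\in Y}s_y\le k-|X|=|W\cap W'|$. Since the parliament is representative, at most $(s_y+1)q$ voters choose $y$ from $B$. (If $B=\{y\}$, this holds because $s_y=k$.) The number of voters who prefer $W'$ is therefore at most
\[
\sum_{y\in Y}(s_y+1)q\le(|W\cap W'|+|Y|)\,q=|W'|\,q.\qedhere
\]
\end{proof}

\section{Conclusion}

We have extended the Representative Voter Theorem to parliaments of any size. On a tree the parliament consists of voters' orders and is given by a formula. If members may hold orders that no voter holds, it exists for every peak-pit profile, can be found in polynomial time, and yields a committee in the lexicographic core. For two or more seats, transitivity of the majority relation is no longer sufficient. With $k\ge2$ seats and more than $2(k+1)$ voters, the domains that allow a strategy-proof and proportional division of seats on every menu are exactly the peak-pit domains. We leave open the exact description of the domains all of whose profiles have representative parliaments of every size, when incentives are disregarded.

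\end{document}
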